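# A short convergence proof for the two-step randomized Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liao, Lu and Yin proved that the two-step randomized Gauss-Seidel (TRGS) method converges linearly in expectation for least squares problems whose coefficient matrix has full column rank and at least two columns. We give a short, self-contained proof of their theorem under the same assumptions. The decrease of the squared error in one iteration is written as a single fraction, and one sum over pairs of columns then bounds its expectation. The resulting convergence factor is never larger than theirs. As a one-step bound, it is attained when the columns have equal norms and equal absolute correlations.

**Keywords:** linear least squares problem; randomized Gauss-Seidel method; two-step iteration; convergence factor; volume sampling

## 1. Introduction

The subject of this note is the linear least squares problem

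$$
\min_{x\in\mathbb R^n}\|b-Ax\|_2^2, \tag{1.1}
$$

where $b\in\mathbb R^m$ and $A\in\mathbb R^{m\times n}$, $m\ge n\ge 2$, has full column rank. Whether or not $Ax=b$ is consistent, (1.1) has the unique solution $x_*=A^\dagger b$. When $A$ is too large to factorize, iterations that use only a few columns at a time are attractive.

The randomized Gauss-Seidel (RGS) method of Leventhal and Lewis [1], a column counterpart of the randomized Kaczmarz method [2], minimizes the residual over one random coordinate. It can be slow when the columns are highly correlated. For the corresponding problem with rows, Needell and Ward [3] proposed projecting with two rows at once, and Wu [4] generalized their method. Liao, Lu and Yin [5] introduced the column version, TRGS, and proved its linear convergence in expectation [5, Theorem 2]. Their proof follows the plan of [3]: it analyzes an auxiliary method made of two RGS steps, computes the difference between the two methods, and estimates that difference by symmetrization.

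The simplest earlier argument that we know for a method of this type is that of He, Wang and Dong [6, Lemma 3.1 and Theorem 3.1]. It is written for normalized rows, but it can be adapted to TRGS. It splits an iteration at an intermediate point, derives an error identity for each half, and averages over the two indices in turn. A related one-step estimate for normalized columns appears in [7, Remark 7].

The proof given here needs no auxiliary method and no intermediate point. It uses one error identity and one average, because the column norms in the sampling probability cancel against those in the decrease of the error. The sum that remains is known from volume sampling, where a block is chosen with probability proportional to its Gram determinant. It is the block size two case of an identity of Rodomanov and Kropotov [8, Lemma 3.3], which was applied to Kaczmarz methods in [9]; see also [10] for volume-sampled pairs of rows. We verify it by expanding a square. Our contribution is to observe that this sum also controls the sampling rule of TRGS, and that the theorem of [5] follows directly, with a factor at least as good.

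Section 2 fixes the notation and recalls the method. Section 3 contains the proof. Section 4 compares the convergence factors on an explicit family of matrices, and Section 5 concludes.

## 2. The two-step randomized Gauss-Seidel method

Let $A_i$ be the $i$th column of $A$, let $a_i=A_i/\|A_i\|_2$, and let $e_i$ be the $i$th coordinate vector of $\mathbb R^n$. We write

$$
G=A^TA,\qquad \|y\|_G=\|Ay\|_2,\qquad F=\|A\|_F^2=\operatorname{tr}G,\qquad \lambda=\lambda_{\min}(G)>0 .
$$

Put $\tau_i=F-\|A_i\|_2^2>0$, and let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and largest of these numbers. The column correlations are $\mu_{ij}=a_i^Ta_j$, and

$$
\delta=\min_{i\ne j}|\mu_{ij}|,\qquad \Delta=\max_{i\ne j}|\mu_{ij}|,\qquad
\gamma=\min\left\{\frac{\delta^2(1-\delta)}{1+\delta},\ \frac{\Delta^2(1-\Delta)}{1+\Delta}\right\}.
$$

Full column rank gives $\Delta<1$. The symbol $E_k$ denotes expectation conditional on the first $k$ iterations. The following is Algorithm 2 of [5] in this notation.

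---

**Algorithm 1** TRGS method

**Input:** $A$, $b$ and $x_0\in\mathbb R^n$. For $k=0,1,\dots$:

1. Independently of earlier choices, select an ordered pair $(i,j)$, $i\ne j$, with probability
$$
p_{ij}=\frac{\|A_i\|_2^2}{F}\cdot\frac{\|A_j\|_2^2}{\tau_i}. \tag{2.1}
$$
2. With $r_k=b-Ax_k$, $c_i=a_i^Tr_k$ and $c_j=a_j^Tr_k$, compute
$$
\alpha=\frac{c_i-\mu_{ij}c_j}{1-\mu_{ij}^2},\qquad \beta=\frac{c_j-\mu_{ij}c_i}{1-\mu_{ij}^2}.
$$
3. Set
$$
x_{k+1}=x_k+\frac{\alpha}{\|A_i\|_2}e_i+\frac{\beta}{\|A_j\|_2}e_j .
$$

---

The convergence factor established in [5, Theorem 2] is

$$
\Psi=\Big(1-\frac{\lambda}{\tau_{\max}}\Big)\Big(1-\frac{\lambda}{F}\Big)-\frac{\lambda\gamma\tau_{\min}}{F\tau_{\max}}. \tag{2.2}
$$

## 3. Convergence of the two-step randomized Gauss-Seidel method

The first lemma computes the effect of one iteration, and the second sums over all pairs.

**Lemma 1.** *Let $s=G(x_*-x_k)$. If Algorithm 1 selects $(i,j)$ at step $k$, then*

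$$
\|x_k-x_*\|_G^2-\|x_{k+1}-x_*\|_G^2=\frac{\|s_iA_j-s_jA_i\|_2^2}{(1-\mu_{ij}^2)\|A_i\|_2^2\|A_j\|_2^2}. \tag{3.1}
$$

*Proof.* Put $z=A(x_*-x_k)$ and $d=A(x_{k+1}-x_k)=\alpha a_i+\beta a_j$. The normal equations give $A^Tr_k=A^Tz=s$. Hence $a_i^Td=\alpha+\mu_{ij}\beta=c_i=a_i^Tz$, and likewise $a_j^Td=c_j=a_j^Tz$. So $z-d$ is orthogonal to $d$, and the left side of (3.1) equals

$$
\|z\|_2^2-\|z-d\|_2^2=d^Tz=\alpha c_i+\beta c_j=\frac{c_i^2-2\mu_{ij}c_ic_j+c_j^2}{1-\mu_{ij}^2}=\frac{\|c_ia_j-c_ja_i\|_2^2}{1-\mu_{ij}^2}.
$$

Now substitute $c_i=s_i/\|A_i\|_2$ and $c_j=s_j/\|A_j\|_2$. ∎

**Lemma 2.** *If $y\in\mathbb R^n$ and $s=Gy$, then*

$$
\sum_{i,j=1}^n\|s_iA_j-s_jA_i\|_2^2\ \ge\ 2\lambda(F-\lambda)\|y\|_G^2,
$$

*with equality when $Gy=\lambda y$.*

*Proof.* Expanding the squares shows that the sum is

$$
2F\|s\|_2^2-2\|As\|_2^2=2\,y^TG^2(FI-G)\,y .
$$

In an orthonormal eigenbasis of $G$, it is therefore enough to check that $\sigma(F-\sigma)\ge\lambda(F-\lambda)$ for each eigenvalue $\sigma$. This is an equality if $\sigma=\lambda$. Otherwise $\sigma>\lambda$ and $\sigma+\lambda\le\operatorname{tr}G=F$, so the difference $(\sigma-\lambda)(F-\sigma-\lambda)$ is nonnegative. ∎

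**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$, $n\ge2$, have full column rank, and put*

$$
\rho=1-\frac{2\lambda(F-\lambda)}{(1-\delta^2)F\tau_{\max}} .
$$

*For all $b\in\mathbb R^m$, $x_0\in\mathbb R^n$ and $k\ge0$, the TRGS iterates satisfy*

$$
E_k\|x_{k+1}-x_*\|_G^2\le\rho\,\|x_k-x_*\|_G^2
\qquad\text{and}\qquad
E\|x_k-x_*\|_G^2\le\rho^k\|x_0-x_*\|_G^2 . \tag{3.2}
$$

*Moreover, $0\le\rho\le\Psi<1$. In particular, (3.2) holds with $\Psi$ in place of $\rho$, which is Theorem 2 of [5].*

*Proof.* Multiply (3.1) by the probability (2.1) and sum over $i\ne j$. The factors $\|A_i\|_2^2\|A_j\|_2^2$ cancel, leaving

$$
\|x_k-x_*\|_G^2-E_k\|x_{k+1}-x_*\|_G^2
=\sum_{i\ne j}\frac{\|s_iA_j-s_jA_i\|_2^2}{(1-\mu_{ij}^2)F\tau_i}
\ \ge\ \frac{2\lambda(F-\lambda)}{(1-\delta^2)F\tau_{\max}}\|x_k-x_*\|_G^2 . \tag{3.3}
$$

Here we bounded each denominator by $(1-\delta^2)F\tau_{\max}$ and applied Lemma 2, whose terms with $i=j$ vanish. This is the first inequality in (3.2). Applied to any $x_0\ne x_*$, it shows that $\rho\ge0$. The second inequality follows by taking full expectations and iterating.

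Finally, $\|A_i\|_2^2=e_i^TGe_i\ge\lambda$ gives $\tau_{\min}\le\tau_{\max}\le F-\lambda$. Since $0\le\gamma\le\delta^2$ and $2+\delta^2\le 2/(1-\delta^2)$, expanding (2.2) yields

$$
0<1-\Psi=\frac{\lambda\,\big[(F-\lambda)+\tau_{\max}+\gamma\tau_{\min}\big]}{F\tau_{\max}}
\le\frac{(2+\delta^2)\lambda(F-\lambda)}{F\tau_{\max}}\le1-\rho . \qquad ∎
$$

**Remark 1.** The last inequality is strict when $\delta>0$, so in that case $\rho<\Psi$. The column analogue of the factor in [6, Theorem 3.1] is

$$
\Phi=\Big(1-\frac{\lambda}{(1-\delta^2)\tau_{\max}}\Big)\Big(1-\frac{\lambda}{F}\Big).
$$

With $\theta=(1-\rho)/2$ we have $\Phi=1-\lambda/F-\theta$ and $\rho=1-2\theta$. Since $\tau_{\max}\le F-\lambda$ implies $\theta\ge\lambda/F$, we also obtain $\rho\le\Phi$.

**Remark 2.** Suppose that the columns have equal norms and that $\delta=\Delta$. Then every denominator in (3.3) equals $(1-\delta^2)F\tau_{\max}$. By Lemma 2, (3.3) is an equality whenever $x_k-x_*$ is an eigenvector of $G$ for $\lambda$. For such matrices, $\rho$ is therefore the smallest constant for which the one-step inequality in (3.2) holds at every point. We do not claim that the $k$-step bound is attained for $k>1$.

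## 4. An example

**Example 4.1.** Fix $0\le\delta<1$, and let $A$ have unit columns with $A_i^TA_j=\delta$ for all $i\ne j$. Such a matrix exists because $G=(1-\delta)I+\delta\mathbf 1\mathbf 1^T$ is positive definite, where $\mathbf 1$ is the vector of ones. Here $\lambda=1-\delta$, $F=n$ and $\tau_{\min}=\tau_{\max}=n-1$, so

$$
1-\rho=\frac{2(n-1+\delta)}{(1+\delta)\,n(n-1)},\qquad
1-\Psi=\frac{(1-\delta)\big[2n-2+\delta+(n-1)\gamma\big]}{n(n-1)} .
$$

By Remark 2, $\rho$ is the exact worst-case one-step factor. Table 1 evaluates the formulas for $n=50$.

**Table 1.** Relative one-step decrease given by each factor in Example 4.1, with $n=50$.

| $\delta$ | $1-\Psi$ | $1-\Phi$ | $1-\rho$ |
|---|---|---|---|
| 0 | 0.0400 | 0.0400 | 0.0400 |
| 0.5 | 0.0209 | 0.0235 | 0.0269 |
| 0.9 | 0.00412 | 0.0127 | 0.0214 |
| 0.99 | 0.000405 | 0.0105 | 0.0205 |

As $\delta\to1$, the factor $\Psi$ tends to $1$. In contrast, $\rho\le1-1/(n-1)$ for every $\delta$, since this inequality is equivalent to $(n-2)(1-\delta)\ge0$. This agrees with the experiments in [5], where the iteration counts of TRGS change little as the columns become more correlated.

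## 5. Conclusions

For a matrix of full column rank with at least two columns, the convergence theorem for TRGS follows from one use of the Pythagorean theorem and one sum over pairs of columns. The argument gives a factor $\rho\le\Psi$ that does not involve $\Delta$ or $\gamma$. This factor is optimal for a single step when the columns have equal norms and equal absolute correlations.
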